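# The Limits of Free Exploration in Multi-Armed Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian $k$-armed bandit with Gaussian rewards, horizon $T$, and a prior that puts mass of order $\epsilon^\beta$ within $\epsilon$ of the best possible mean. Bayati, Hamidi, Johari and Khosravi (2020) showed that a large supply of arms gives greedy algorithms sublinear regret. We ask how much better a policy can do if it may also explore, but only within the statistical margin of error. Call a policy *$z$-confident* if it never pulls an arm whose interval $\hat\mu\pm z/\sqrt n$ lies entirely below that of another arm. We determine the optimal Bayesian regret of this whole class up to constant factors. It is governed by $\gamma=\beta+\nu(z)$, where $\nu(z)\in(0,1]$ is a zero of a parabolic cylinder function. With enough arms, it has order $T^{\gamma/(\gamma+1)}$, $\sqrt{T\log T}$ or $\sqrt T$, according as $\gamma>1$, $\gamma=1$ or $\gamma<1$. Hence, for $\beta\ge1$, every fixed confidence level costs a polynomial factor, and we show that the width needed for near-optimal regret has a sharp threshold at $\sqrt{2\log\log T}$. For $\beta<1$ there is a finite critical width, above which the restriction costs only a constant factor.

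**Keywords:** many-armed bandit, free exploration, regret lower bounds, boundary crossing

## 1. Introduction

We consider a decision-maker who pulls one of $k$ arms in each of $T$ periods, when $k$ is large and the mean rewards are drawn independently from a prior. Bayati et al. (2020) discovered that in this regime the arms themselves supply *free exploration*. A greedy algorithm abandons most good arms by mistake, but with enough arms some good arm is never abandoned. For Gaussian rewards and a uniform prior, they proved a regret bound of $\tilde O(T^{2/3})$ for subsampled Greedy (SS-Greedy). Subsampled UCB (SS-UCB) attains the optimal $\tilde O(\sqrt T)$, but it uses confidence intervals of about $\sqrt{2\log T}$ standard errors and performs much worse in their experiments.

One might hope that free exploration does most of the work, so that a little deliberate exploration would close the gap. To make this precise, we give the decision-maker full freedom subject to one rule: she may not pull an arm whose $z$-standard-error interval lies entirely below another arm's. She may know the prior and the horizon, randomize, and open new arms whenever she likes. With $z=0$, the class contains the Greedy, SS-Greedy and Seq-Greedy algorithms of Bayati et al. With $z=1.96$, it describes an experimenter who will not serve an option that is inferior according to the 95% intervals.

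Our main result (§3) is a lower bound for every policy in this class, together with a matching upper bound. For the uniform prior and enough arms, the best achievable regret is
$$\Theta\big(T^{(1+\nu(z))/(2+\nu(z))}\big).$$
Here $\nu(z)$ is the exponent for which a Brownian motion stays above $-z\sqrt t$ on $[1,n]$ with probability of order $n^{-\nu(z)/2}$. Rounded values are as follows.

| $z$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\nu(z)$ | 1 | 0.388 | 0.097 | 0.012 |
| regret exponent | 0.667 | 0.581 | 0.523 | 0.503 |

A modest width therefore recovers most of the gap in the exponent, but no fixed width recovers all of it. When near-optimal arms are more plentiful than under the uniform prior, there is instead a phase transition at a finite width. In §5 we let $z$ grow with $T$ and find a sharp threshold at $\sqrt{2\log\log T}$.

The main difficulty is that a general policy couples the arms. It can keep an unlucky arm eligible by holding down the lower confidence bounds of all the others, either by ceasing to sample them or by sampling them until they drop. We show in §4 that such manipulation gains at most a constant factor.

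### 1.1 Related Work

The closest work is Bayati et al. (2020). We use their model, and our upper bound follows their idea of finding one good arm whose index never crosses a fixed level. Their lower bound, of order $\min(k,T^{\beta/(\beta+1)})$, applies to all policies and so does not separate greedy algorithms from optimal ones. Jedor et al. (2021) give further upper bounds for Greedy, and Overman and Bayati (2026) analyze a softmax variant with Bernoulli rewards. Boundary crossing is also used by Li et al. (2023) for greedy ranking and selection, and by Zhou et al. (2026) for regularized Greedy with a fixed number of arms.

Our policy class is the many-armed version of the $\eta$-confident agents of Banihashem et al. (2023). On a given Bernoulli instance, they show that such agents fail with probability at least $e^{-O(\eta)}$, so regret is linear. With many arms the regret is sublinear, and the question becomes its exponent. To our knowledge this exponent has not been determined before.

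Bandits with infinitely many arms go back to Berry et al. (1997). Wang et al. (2009) showed that an exploration sequence of order $\log\log t$ suffices for bounded rewards. Theorem 5.1 proves that this order is necessary in our model and identifies the constant. Carpentier and Valko (2015) prove minimax lower bounds on simple regret, of which Lemma 4.2(c) is a Bayesian analogue for cumulative regret. The index in our optimal algorithm is the interval estimation rule of Kaelbling (1993).

The exponent $\nu(z)$ is classical (Breiman 1967, Novikov 1971, Uchiyama 1980). Denisov et al. (2022, 2025) treat perturbed boundaries and random walks. We claim no novelty for Lemma 4.1, and prove it because we need a particular uniform version. Its proof uses mixtures of exponential martingales (Robbins and Siegmund 1970) and a correlation argument in the style of Denisov et al. (2018).

## 2. Problem Setting and Notation

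**Time and arms.** There are $T\ge2$ periods and $k\ge2$ arms. One arm is pulled in each period, and $N_i$ is the total number of pulls of arm $i$.

**Rewards.** The means $\mu_1,\dots,\mu_k\in[0,1]$ are i.i.d. Given the means, the rewards of arm $i$ are independent $\mathcal N(\mu_i,1)$ variables. We call $x_i=1-\mu_i$ the *gap* of arm $i$, and write $G$ for its law.

**Assumption 2.1 ($\beta$-regular prior).** There are $\beta,c_0,C_0>0$ such that $c_0\epsilon^\beta\le G([0,\epsilon])\le C_0\epsilon^\beta$ for all $\epsilon\in(0,1]$.

This assumption is in force throughout. The uniform prior has $\beta=1$.

We draw an infinite reward sequence for each arm in advance. Let $W_i(n)$ be the sum of the first $n$ rewards of arm $i$, minus $n$. Given $x_i$, this is a Gaussian random walk with drift $-x_i$. The confidence bounds after $n\ge1$ pulls, measured relative to $1$, are
$$U_i(n)=\frac{W_i(n)+z\sqrt n}{n},\qquad L_i(n)=\frac{W_i(n)-z\sqrt n}{n}.$$
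We omit the subscript when discussing a single walk.

**Policy.** A policy chooses each arm as a measurable function of the history and an independent random seed. It may depend on $T$, $k$ and $G$.

**Definition 2.2 ($z$-confident policy).** Let $z\ge0$. A policy is *$z$-confident* if the following holds in every period. If it pulls arm $i$, and $n_j$ denotes the number of earlier pulls of arm $j$, then
$$U_i(n_i)\ge L_j(n_j)\quad\text{whenever } n_i\ge1\text{ and }n_j\ge1 .$$
The class of these policies is denoted by $\Pi_z$.

An untried arm may always be pulled, and never has to be. The class contains every rule that maximizes an index lying in the confidence interval, however the index is chosen. Examples are any bonus between $0$ and $z/\sqrt n$, and Thompson sampling with its draws clipped to the interval.

**Goal.** The Bayesian regret of a policy $\pi$ is
$$\mathrm{BR}_{T,k}(\pi)=\mathbb E\Big[T\max_i\mu_i-\sum_i\mu_iN_i\Big]=\tilde R-T\,\mathbb E\big[\min_i x_i\big],\qquad \tilde R:=\mathbb E\Big[\sum_i x_iN_i\Big].\tag{2.1}$$

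**Constants.** The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $z,\beta,c_0,C_0$.

## 3. Lower Bound and an Optimal Algorithm

We state the lower bound in §3.1 and attain it in §3.2. Both are proved in Appendix A, using the tools of §4.

### 3.1 Lower Bound

Put $\nu(0)=1$. For $z>0$, let $\nu=\nu(z)$ be the unique solution in $(0,1)$ of
$$\int_0^\infty\big(1-e^{zy-y^2/2}\big)\,y^{-\nu-1}\,dy=0.\tag{3.1}$$
Equivalently, $D_\nu(-z)=0$, where $D_\nu$ is the parabolic cylinder function. By Lemma C.2, $\nu$ is a decreasing bijection from $[0,\infty)$ onto $(0,1]$. Define
$$\gamma=\beta+\nu(z),\qquad \Psi_\gamma(T)=\begin{cases}T^{\gamma/(\gamma+1)},&\gamma>1,\\ \sqrt{T\log T},&\gamma=1,\\ \sqrt T,&\gamma<1.\end{cases}$$

**Theorem 3.1.** For each $z\ge0$ there are constants $c>0$ and $k_0$ such that, for all $T\ge2$, all $k\ge k_0$ and every $\pi\in\Pi_z$,
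$$\mathrm{BR}_{T,k}(\pi)\ \ge\ c\,\big(Tk^{-1/\gamma}+\Psi_\gamma(T)\big).$$

In effect, a $z$-confident policy can use only a fraction $\epsilon^{\nu(z)}$ of the $\epsilon$-optimal arms that it opens. This turns the tail exponent $\beta$ into $\beta+\nu(z)$.

### 3.2 An Optimal Algorithm

The bound is attained by combining subsampling with interval estimation.

> **Algorithm 1: Subsampled Interval Estimation (SS-IE)**
>
> **Input:** width $z$ and subsample size $m\le k$.
> 1. Choose $m$ arms at random and pull each of them once.
> 2. In every later period, pull the chosen arm with the largest current value of $U_i$.

This policy belongs to $\Pi_z$.

**Theorem 3.2.** For $z\ge0$ and $2\le m\le k$,
$$\mathrm{BR}_{T,k}(\text{SS-IE})\le C\,Tm^{-1/\gamma}+C\cdot\begin{cases}m,&\gamma>1,\\ m\log m,&\gamma=1,\\ m^{1/\gamma},&\gamma<1.\end{cases}$$
The choice $m=\min\{k,\lceil (T/\Psi_\gamma(T))^\gamma\rceil\}$ matches Theorem 3.1. Thus, uniformly in $T\ge2$ and $k\ge k_0$,
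$$\inf_{\pi\in\Pi_z}\mathrm{BR}_{T,k}(\pi)=\Theta\big(Tk^{-1/\gamma}+\Psi_\gamma(T)\big).$$

We can now compare $\Pi_z$ with the class of all policies.

**Corollary 3.3.** Fix $z$, and let $T\to\infty$ with $k\ge T$.

(a) If $\beta\ge1$, the regret of every policy in $\Pi_z$ exceeds the unrestricted optimum by a factor polynomial in $T$.

(b) If $\beta<1$, the unrestricted optimum is $\Theta(\sqrt T)$. Define $z_*$ by $\nu(z_*)=1-\beta$. The best policy in $\Pi_z$ loses a polynomial factor if $z<z_*$, a factor $\Theta(\sqrt{\log T})$ if $z=z_*$, and at most a constant factor if $z>z_*$.

For $\beta<1$, Bayati et al. (2020) leave a gap between a lower bound of order $T^{\beta/(\beta+1)}$ and an upper bound $\tilde O(\sqrt T)$. Part (b) closes it for Gaussian rewards, with no logarithmic factor.

## 4. Why Confident Policies Lose Good Arms

The argument has three parts. In §4.1 we estimate the relevant tail event for a single walk. In §4.2 we relate the regret of an arbitrary policy to the number of arms that it would keep sampling if they were perfect. In §4.3 we show that, for a $z$-confident policy, this number decays as fast as the single-walk tail probability. Proofs are in Appendix B.

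### 4.1 A Tail Event with a Square-Root Boundary

**Lemma 4.1.** Let $W$ be a random walk with standard normal steps.

(a) Fix $\rho\in(0,1]$. For integers $1\le n_0\le n_1\le N$ and $u\in\mathbb R$,
$$\mathbb P\Big[W(l)\ge-\big(z+(l/N)^\rho\big)\sqrt l\ \text{ for } n_0\le l\le n_1\ \Big|\ W(n_0)=u\sqrt{n_0}\Big]\le C(1+u^+)\Big(\frac{n_0}{n_1}\Big)^{\nu/2},$$
where $C$ depends only on $z$ and $\rho$.

(b) For $\omega\in(0,1]$, $\ \mathbb P[W(l)+\omega l+z\sqrt l\ge0\text{ for all }l\ge1]\ge c\,\omega^\nu$.

(c) For $\omega\in(0,1]$, the time $\sigma_\omega=\min\{l\ge1:W(l)-\omega l+z\sqrt l<0\}$ satisfies $\mathbb E\sigma_\omega\le C\omega^{\nu-2}$.

### 4.2 A General Lower Bound on Bayesian Regret

Let $\mathbb P_{i,x}$ be the law under which arm $i$ has gap $x$ and the other gaps are drawn from the prior. Let $\mathcal F^i_n$ be generated by the seed, the gaps and reward sequences of all other arms, and $W_i(1),\dots,W_i(n)$. Whether and when arm $i$ receives pull number $n+1$ is determined by $\mathcal F^i_n$, so $N_i$ is a stopping time. For a bounded stopping time $\tau$,
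$$\frac{d\mathbb P_{i,x}}{d\mathbb P_{i,0}}\Big|_{\mathcal F^i_\tau}=\exp\big(-xW_i(\tau)-x^2\tau/2\big).\tag{4.1}$$

For an integer $s\ge0$, *block $s$* is the set of integers in $[4^s,4^{s+1})$. Put $u_{i,s}=2^{-s}W_i(4^s)$ and
$$A_s=\sum_i\mathbb P_{i,0}[N_i\ge4^s],\qquad M_s=4^{-s}\sum_i\mathbb E_{i,0}[N_i\wedge4^s].$$
Thus $A_s$ counts the arms that would receive $4^s$ pulls if they were perfect, and $M_s$ is a smoothed version of it. The sequence $M_s$ is nonincreasing, $A_s\le M_s$, and $M_0\le k$. Wald's second identity, applied at $N_i\wedge4^s$, gives
$$\sum_i\mathbb E_{i,0}\big[(1+u_{i,s}^2)\,\mathbf 1(N_i\ge4^s)\big]\le2M_s.\tag{4.2}$$

**Lemma 4.2.** For an arbitrary policy, put $\delta=2\tilde R/T$. With constants depending only on the prior:

(a) $M_s\ge c\,\delta^{-\beta}$ whenever $4^s\le\min(T,\delta^{-2})$;

(b) $\tilde R\ge c\sum_{s\ge0}2^{(1-\beta)s}M_s$;

(c) $\tilde R\ge c\sqrt T$.

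### 4.3 Blocking

Suppose that an arm is pulled although its upper bound has fallen below a level that its lower bound once reached. Then every other arm whose lower bound reached that level must have come down as well. Each of those arms had some chance of never coming down, so this cannot happen to many arms.

To state this, fix an integer $r\ge0$, a level $v\le0$ and $\epsilon\in(0,1]$. Let $E_i(r,v,\epsilon)$ be the event that there exist $j\le l<N_i$, with $j$ in block $r$, such that
$$L_i(j)\ge v\quad\text{and}\quad U_i(l)<v-\epsilon2^{-r}.$$

**Lemma 4.3 (Blocking).** Let $\kappa=\beta+4+z^2/2$. Every $\pi\in\Pi_z$ satisfies
$$\sum_i\mathbb P_{i,0}[E_i(r,v,\epsilon)]\le C(1+2z)^{z^2/2}\epsilon^{-\kappa}2^{\beta r}+4\epsilon^2M_r,$$
where $C$ depends only on the prior.

A perfect arm can avoid this lemma at level $v=0$ by keeping its lower bound negative. By symmetry, that event has the same exponent $\nu$ as keeping its upper bound positive. To obtain a bound with no superfluous factors, we use a second level to make this route strictly less likely. Say that block $r$ is

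- *high* if $L(j)\ge0$ for some $j$ in the block;
- a *drop* if $u_r\ge-5$ and $U(2\cdot4^r)<-(z+6)2^{-r}$;
- *quiet* if it is neither.

**Lemma 4.4.** There is $\theta=\theta(z)\in(0,1]$ such that, for a walk with standard normal steps and integers $0\le a\le b$,
$$\mathbb P[\text{blocks }a,\dots,b-1\text{ are all quiet}\mid u_a]\le C(1+u_a^2)\,2^{-(\nu+\theta)(b-a)}.$$

These lemmas combine to give the central estimate.

**Proposition 4.5.** For every $\pi\in\Pi_z$ and all integers $0\le a\le S$,
$$M_S\le C\big(2^{-\nu(S-a)}M_a+2^{\beta S}\big).$$

The first term is what one would get if each arm were discarded as soon as its upper confidence bound fell below the best possible mean. The second allows for a bounded number of exceptions, because an arm sampled $4^S$ times with a near-perfect record carries weight of order $2^{\beta S}$ under the change of measure.

## 5. Generalization to Growing Widths

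For $\beta\ge1$ and enough arms, the unrestricted optimum is $T^{\beta/(\beta+1)}$ up to logarithmic factors (Bayati et al. 2020, §6.1). By Corollary 3.3, reaching it requires $z\to\infty$. The next theorem, proved in Appendix D, gives the necessary rate of growth.

**Theorem 5.1.** Let $\beta\ge1$, $k\ge T^{\beta/(\beta+1)}$ and $z=\sqrt{2\alpha\log\log T}$, with $\alpha>0$ fixed. As $T\to\infty$:

(a) if $\alpha<1$, then
$$\inf_{\pi\in\Pi_z}\mathrm{BR}_{T,k}(\pi)=T^{\beta/(\beta+1)}\exp\big((\log T)^{1-\alpha+o(1)}\big);$$

(b) if $\alpha>1$, then SS-IE with $m=\lceil T^{\beta/(\beta+1)}\rceil$ has Bayesian regret $O\big(T^{\beta/(\beta+1)}\log T\log\log T\big)$.

The excess factor in (a) is larger than every power of $\log T$. Hence any policy that is optimal up to logarithmic factors must sometimes pull an arm that is dominated at width $(1-o(1))\sqrt{2\log\log T}$.

## 6. Conclusion

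A large supply of arms turns the linear regret of confident behavior into a power of $T$, and we have computed that power. Within the confidence constraint, neither Bayesian planning nor adaptive opening of arms improves on a tuned subsampled index rule by more than a constant factor.

The results concern Gaussian rewards, and some restriction on the rewards is necessary. For Bernoulli rewards and a uniform prior, the noise vanishes near the best mean, and SS-Greedy is already optimal up to logarithmic factors. We have not optimized the dependence of the constants on $z$, and Theorem 5.1 leaves the boundary case $\alpha=1$ open.

## Appendix A. Proofs of §3

### A.1 Proof of Theorem 3.1

We first prove the bound for $\tilde R$. Put $\delta=2\tilde R/T$. By Lemma 4.2(c), $\delta\ge c_1T^{-1/2}$ for a constant $c_1>0$. Let $\zeta\le\min(1,c_1)$ be a small positive constant, fixed below. If $\delta>\zeta$, the bound holds because $Tk^{-1/\gamma}+\Psi_\gamma(T)\le2T$.

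Otherwise, let $S\ge0$ be the largest integer with $2^S\le\zeta/\delta$. Then $4^S\le\min(T,\delta^{-2})$. For $0\le a\le S$, Lemma 4.2(a) and Proposition 4.5 give
$$c\,\delta^{-\beta}\le M_S\le C2^{-\nu(S-a)}M_a+C\zeta^\beta\delta^{-\beta}.$$
Fix $\zeta$ so that the last term is at most half of the left side. Since $2^S>\zeta/(2\delta)$, we obtain
$$M_a\ge c\,\delta^{-\gamma}2^{-\nu a},\qquad0\le a\le S.$$
As $M_0\le k$, this implies $\delta\ge ck^{-1/\gamma}$. Together with Lemma 4.2(b), it also implies
$$T\delta\ge c\,\delta^{-\gamma}\sum_{a=0}^S2^{(1-\gamma)a}.$$

- If $\gamma>1$, the term $a=0$ gives $\delta\ge cT^{-1/(\gamma+1)}$.
- If $\gamma=1$, then $T\delta^2\ge c(S+1)\ge c\log(1/\delta)$. Hence $\delta\ge c\sqrt{(\log T)/T}$ when $\delta\le T^{-1/4}$. The same inequality is immediate when $\delta>T^{-1/4}$.
- If $\gamma<1$, we use Lemma 4.2(c).

Thus $\tilde R\ge c(Tk^{-1/\gamma}+\Psi_\gamma(T))$ in every case. By (2.1) and Lemma C.3, $\mathrm{BR}_{T,k}\ge\tilde R-CTk^{-1/\beta}$. Since $\gamma>\beta$, the subtracted term is at most $\tilde R/2$ once $k\ge k_0$. ∎

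### A.2 Proof of Theorem 3.2

Only the $m$ chosen arms are considered here. Call arm $i$ *$\delta$-safe* if $U_i(n)\ge-\delta$ for all $n\ge1$. For $\delta\le1$, Lemma 4.1(b) shows that an arm with gap at most $\delta/2$ is $\delta$-safe with probability at least $c\delta^\nu$. So each arm is $\delta$-safe with probability at least $c\delta^\gamma$, independently of the others.

Let $\tau_i(\delta)=\min\{n\ge1:U_i(n)<-\delta\}$. If some arm is $\delta$-safe, then $N_i\le\tau_i(\delta)$ for all $i$, and therefore
$$\sum_ix_iN_i\le2\delta T+\sum_{i:\,x_i>2\delta}x_i\tau_i(\delta).\tag{A.1}$$
This inequality also holds trivially when $\delta\ge1/2$. For $x>2\delta$, Lemma 4.1(c) with $\omega=x-\delta\ge x/2$ gives $\mathbb E[x_i\tau_i(\delta)\mid x_i=x]\le Cx^{\nu-1}$.

Put $\delta_j=2^jm^{-1/\gamma}$. Let $J$ be the least $j\ge0$ such that $\delta_j\ge1/2$ or some arm is $\delta_j$-safe. Fix an arm $i$. For $j\ge1$, the event $J=j$ requires that $\delta_{j-1}<1/2$ and that none of the other $m-1$ arms is $\delta_{j-1}$-safe. The latter event is independent of arm $i$ and has probability at most $\exp(-c2^{j\gamma})$. Applying (A.1) with $\delta=\delta_J$ gives
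$$\tilde R\le C\sum_{j\ge0}e^{-c2^{j\gamma}}\Big(2^jTm^{-1/\gamma}+m\,\mathbb E\big[x_1^{\nu-1}\mathbf 1(x_1>m^{-1/\gamma})\big]\Big).$$
By Lemma C.3, the expectation is $O(1)$, $O(\log m)$ or $O(m^{1/\gamma-1})$ in the three cases. Since $\mathrm{BR}_{T,k}\le\tilde R$, the first claim follows. The second follows by substituting the stated value of $m$, which is at least $2$. ∎

### A.3 Proof of Corollary 3.3

For $k\ge T$ we have $Tk^{-1/\gamma}\le\Psi_\gamma(T)$, so the optimum over $\Pi_z$ is $\Theta(\Psi_\gamma(T))$. If $\beta\ge1$, replacing $z$ by $z+1$ strictly lowers the exponent $\gamma/(\gamma+1)$. This proves (a).

If $\beta<1$, Lemmas 4.2(c) and C.3 give $\mathrm{BR}_{T,k}\ge c\sqrt T-C$ for every policy. SS-IE with any fixed $z>z_*$ attains $O(\sqrt T)$. The three cases of (b) are the three cases of $\Psi_\gamma$. ∎

## Appendix B. Proofs of §4

### B.1 Proof of Lemma 4.1

Realize $W$ as a Brownian motion $B$ sampled at integer times. Let $H(t,w)=t^{\nu/2}\phi(w/\sqrt t)$ be the function in Lemma C.2, and put $K=\phi'(-z)$. By concavity, whenever $w\ge-z\sqrt t$,
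$$0\le H(t,w)\le Kt^{\nu/2}\big(w/\sqrt t+z\big),\qquad0\le\partial_wH(t,w)\le Kt^{(\nu-1)/2}.\tag{B.1}$$

**Part (a).** The Brownian bridges between consecutive integers are independent of one another and of $W$. The probability that, for every $l\ge n_0$, the bridge on $[l,l+1]$ stays above $-l^{1/4}$ is at least $\prod_{l\ge1}(1-e^{-2\sqrt l})>0$.

The function $(z+(t/N)^\rho)\sqrt t$ has derivative between $0$ and $z+2$ on $[1,N]$. Hence the bridge event and the event in (a) together imply that $Y_t\ge-z\sqrt t$ on $[n_0,n_1]$, where
$$Y_t=B_t+g(t),\qquad g(t)=(t/N)^\rho\sqrt t+(z+3)t^{1/4}.$$
The function $g$ is increasing, satisfies $g(t)\le(z+4)\sqrt t$ on $[1,N]$, and has $\int_1^Ng'(t)t^{-1/2}dt\le C$.

We may assume that $Y_{n_0}\ge-z\sqrt{n_0}$, since otherwise the probability in (a) is zero. Put
$$\tau=\inf\{t\ge n_0:Y_t<-z\sqrt t\},\qquad f(t)=t^{\nu/2}\,\mathbb P[\tau\ge t].$$
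It suffices to show that $f(n_1)\le C(1+u^+)n_0^{\nu/2}$. Since $H$ vanishes on the boundary, Itô's formula and (B.1) give
$$\mathbb E\big[H(t,Y_t)\mathbf 1(\tau\ge t)\big]\le C(1+u^+)n_0^{\nu/2}+K\int_{n_0}^tf(y)\,g'(y)\,y^{-1/2}dy.\tag{B.2}$$

Both $H(t,Y_t)^+$ and $\mathbf 1(\tau\ge t)$ are increasing functions of the path. By Lemma C.1, the left side of (B.2) is at least $\mathbb E[H(t,Y_t)^+]\,\mathbb P[\tau\ge t]$. For $t\ge2n_0$, the event $B_t-B_{n_0}\ge\sqrt t$ has probability at least $c$, and on it $H(t,Y_t)\ge t^{\nu/2}\phi(1-z)>0$. The left side of (B.2) is therefore at least $cf(t)$.

For $t\le2n_0$ we have $f(t)\le(2n_0)^{\nu/2}$. Thus $f(t)$ is at most a constant times the right side of (B.2) throughout $[n_0,n_1]$. Gronwall's inequality completes the proof.

**Part (b).** Repeat the preceding argument with $g=0$, $n_0=1$ and $Y_1=1$. It gives $\mathbb P[\tau\ge t]\le Ct^{-\nu/2}$ for all $t\ge1$. Itô's formula now gives $\mathbb E[H(t,Y_t)\mathbf 1(\tau\ge t)]=\phi(1)>0$. Moreover,
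$$\mathbb E\big[Y_t^2\mathbf 1(\tau\ge t)\big]\le\mathbb E[Y_{\tau\wedge t}^2]=\mathbb E[\tau\wedge t]\le Ct^{1-\nu/2}.$$
By (B.1), $\mathbb E[H(t,Y_t)^2\mathbf 1(\tau\ge t)]\le Ct^{\nu/2}$. The Cauchy–Schwarz inequality then yields $\mathbb P[\tau\ge t]\ge ct^{-\nu/2}$.

Conditioning on $B_1\ge1$, we see that $\{B_t\ge-z\sqrt t\text{ on }[1,\omega^{-2}]\}$ has probability at least $c\omega^\nu$. By scaling and time inversion, $\{B_t\ge-\omega t\text{ for all }t\ge\omega^{-2}\}$ has probability $\mathbb P[|B_1|\le1]$. Both events are increasing, and together they imply the event in (b). The claim follows from Lemma C.1.

**Part (c).** Define $\sigma_0$ in the same way with $\omega=0$. On $\{\sigma_0>l\}$ we have $W(l)\ge-z\sqrt l$. A change of drift and part (a) give, for $l\ge1$,
$$\mathbb P[\sigma_\omega>l]=\mathbb E\big[e^{-\omega W(l)-\omega^2l/2}\mathbf 1(\sigma_0>l)\big]\le Ce^{\omega z\sqrt l-\omega^2l/2}\,l^{-\nu/2}\le Ce^{z^2-\omega^2l/4}\,l^{-\nu/2}.$$
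Summing over $l$ proves the claim. ∎

### B.2 Proof of Lemma 4.2

Let $\tau=N_i\wedge4^s$ and $f(x)=\mathbb E_{i,x}\tau$. Differentiating (4.1) gives $f'(x)=-\mathbb E_{i,x}[\tau(W_i(\tau)+x\tau)]$. By Cauchy–Schwarz and Wald's second identity,
$$|f'(x)|\le(\mathbb E_{i,x}\tau^2)^{1/2}(\mathbb E_{i,x}\tau)^{1/2}\le2^sf(x).$$
Consequently,
$$e^{-1}4^sM_s\le\sum_i\mathbb E_{i,x}[N_i\wedge4^s]\le e\,4^sM_s\qquad\text{for }0\le x\le2^{-s}.\tag{B.3}$$

**Part (a).** The expected number of pulls of arms with gap above $\delta$ is at most $\tilde R/\delta=T/2$. Since $4^s\le T$, we also have $N_i\le T4^{-s}(N_i\wedge4^s)$. As $\delta\le2^{-s}$, (B.3) gives
$$T/2\le\sum_i\mathbb E[N_i\mathbf 1(x_i\le\delta)]\le e\,C_0\,\delta^\beta\,TM_s.$$

**Part (b).** Choose an integer $d$ with $C_02^{-d\beta}\le c_0/2$. The interval $I_s=(2^{-s-d},2^{-s}]$ has $G(I_s)\ge c_02^{-\beta s}/2$, and each point lies in at most $d$ of these intervals. By (B.3),
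$$d\,\tilde R\ge\sum_{s\ge0}\int_{I_s}x\sum_i\mathbb E_{i,x}[N_i]\,G(dx)\ge c\sum_{s\ge0}2^{-s}\,2^{-\beta s}\,4^sM_s.$$

**Part (c).** The claim is immediate if $\delta\ge T^{-1/2}$. Otherwise take $s=\lfloor\log_4T\rfloor$. Parts (a) and (b) give $\tilde R\ge c2^{(1-\beta)s}\delta^{-\beta}\ge c2^s\ge c\sqrt T/2$. ∎

### B.3 Proof of Lemma 4.3

Put $\eta=\epsilon2^{-r}$. Let $J_i$ be the first $j$ in block $r$ with $L_i(j)\ge v$, and let $J_i=\infty$ if there is none. If $J_i\le N_i$, say that arm $i$ *arrives* in the period of its $J_i$-th pull. Say that it *holds* if it arrives and $L_i(l)\ge v-\eta$ for all $l\ge J_i$ along its infinite reward sequence.

Let $D_i$ be the event that arm $i$ arrives and no arm that arrived earlier holds. We use three facts.

1. $E_i(r,v,\epsilon)\subset D_i$. On $E_i$, arm $i$ is pulled after its arrival while its upper bound is below $v-\eta$. An earlier arm that holds would make this pull violate Definition 2.2.
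2. The events $D_i\cap\{i\text{ holds}\}$ are disjoint, because each says that $i$ is the first arm to arrive among those that hold.
3. $D_i\cap\{J_i=j\}\in\mathcal F^i_j$. Indeed, this $\sigma$-field determines the history up to the $j$-th pull of arm $i$, as well as the entire reward sequences of the other arms.

**Step 1: the probability of holding.** Work under $\mathbb P_{i,x}$ with $x\le\eta/2$, and condition on $\mathcal F^i_j$ on the event $D_i\cap\{J_i=j\}$. Then $W_i(j)\ge vj+z\sqrt j$, and we can write $W_i(j+t)=W_i(j)-xt+B_t$ with an independent Brownian motion $B$. Since $v\le0$, the arm holds if
$$B_t\ge z\big(\sqrt{j+t}-\sqrt j\big)-\eta j-\eta t/2\quad\text{for all }t\ge0.$$
Rescale time by $j$ and use $\eta\sqrt j\ge\epsilon$. The probability of holding is at least
$$p:=\mathbb P\big[B_t\ge f(t)-\epsilon-\epsilon t/2\text{ for all }t\ge0\big],\qquad f(t)=z(\sqrt{1+t}-1).$$

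Let $f_1(t)=\int_0^tf'(y)\mathbf 1(f'(y)>\epsilon/4)\,dy$. Then $f(t)\le f_1(t)+\epsilon t/4$, and
$$\int_0^\infty f_1'(t)^2dt=\frac{z^2}{2}\log^+\frac{2z}{\epsilon}\le\frac{z^2}{2}\log\frac{1+2z}{\epsilon}.$$
Let $\mathcal A$ be the set of paths that stay above $-\epsilon-\epsilon t/4$. It has Wiener measure $1-e^{-\epsilon^2/2}\ge\epsilon^2/4$. The Cameron–Martin formula and Cauchy–Schwarz give
$$p\ge\mathbb P[B-f_1\in\mathcal A]\ge\mathbb P[B\in\mathcal A]^2\,e^{-\int f_1'^2}\ge\frac{\epsilon^4}{16}\Big(\frac{\epsilon}{1+2z}\Big)^{z^2/2}.$$

**Step 2: change of measure.** Let $D_i'=D_i\cap\{W_i(J_i)\le1/\eta\}$. On this event, for $x\le\eta/2$, we have $xW_i(J_i)\le1/2$ and $x^2J_i/2\le1/2$. By (4.1) and fact 3, $\mathbb P_{i,x}[D_i']\ge e^{-1}\mathbb P_{i,0}[D_i']$. Fact 2 and Step 1 now give
$$1\ge\sum_i\int_{x\le\eta/2}p\,\mathbb P_{i,x}[D_i']\,G(dx)\ge\frac{p\,c_0}{e}\Big(\frac\eta2\Big)^\beta\sum_i\mathbb P_{i,0}[D_i'].$$
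This bounds $\sum_i\mathbb P_{i,0}[D_i']$ by the first term in the lemma.

For the remainder, Chebyshev's inequality and Wald's second identity at $J_i\wedge N_i\wedge4^{r+1}$ give
$$\sum_i\mathbb P_{i,0}[D_i\setminus D_i']\le\eta^2\,4^{r+1}M_{r+1}\le4\epsilon^2M_r.$$
Fact 1 completes the proof. ∎

### B.4 Proof of Lemma 4.4

We may assume that $h=b-a\ge1$. Let $\mathcal Q$ be the event that none of the blocks is high, that is, $W(j)<z\sqrt j$ for $4^a\le j<4^b$. Lemma 4.1(a), applied to $-W$, gives
$$\mathbb P[\mathcal Q\mid u_a]\le C(1+|u_a|)2^{-\nu h}.\tag{B.4}$$

Let $\Lambda$ be the number of $r\in[a,b)$ with $|u_r|\le5$. The sequence $(u_r)$ is a Markov chain with $\mathbb E[1+u_{r+1}^2\mid u_r]=(7+u_r^2)/4$. This is always at most $2(1+u_r^2)$, and it is at most $(1+u_r^2)/3$ when $|u_r|>5$. Iterating, $\mathbb E[(1+u_b^2)3^h6^{-\Lambda}\mid u_a]\le1+u_a^2$. Since $6^{1/10}<6/5$,
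$$\mathbb P[\Lambda\le h/10\mid u_a]\le(1+u_a^2)(2/5)^h.\tag{B.5}$$

Now condition on $u_a,\dots,u_b$. The event $\mathcal Q$ is impossible unless $u_r<z$ for all $r\in[a,b)$, so assume this. The pieces of the walk between the times $4^r$ are independent Gaussian bridges, and their covariances are nonnegative.

For $r\le b-2$, the variable $2^{-r}W(2\cdot4^r)$ is normal with variance $2/3$ and mean $\frac23(u_r+u_{r+1})\le4z/3$. If $u_r\ge-5$, block $r$ is a drop exactly when this variable is below $-2(z+6)-\sqrt2z$. That has conditional probability at least some $p_0=p_0(z)\in(0,1)$.

The event $\mathcal Q$ is decreasing in the bridges, while the absence of drops is increasing. By Lemma C.1,
$$\mathbb P[\text{all blocks quiet}\mid u_a,\dots,u_b]\le(1-p_0)^{\Lambda-1}\,\mathbb P[\mathcal Q\mid u_a,\dots,u_b].$$
Together with (B.4) and (B.5), this bounds the probability in the lemma by
$$C(1+u_a^2)\Big[(2/5)^h+(1-p_0)^{h/10}2^{-\nu h}\Big].$$
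Since $2/5<1/2\le2^{-\nu}$, the claim follows. ∎

### B.5 Proof of Proposition 4.5

Put $\lambda=\beta/(4\kappa)$ and $\rho=\lambda/2$. Call an index $l$ *low* for arm $i$ if
$$W_i(l)<-\big(z+(l/4^S)^\rho\big)\sqrt l.$$
For $a\le s<S$, let $\mathcal V_{i,s}$ be the event that block $s$ contains a low index $l<N_i$, and put $V_s=\sum_i\mathbb P_{i,0}[\mathcal V_{i,s}]$. Also define
$$M^*=\max_{a\le b\le S}2^{\nu b}M_b<\infty,\qquad h_s=h_0+\lceil\lambda(S-s)\rceil,\qquad s'=\max(a,s-h_s).$$
The integer $h_0\ge1$ is chosen at the end. The constants below do not depend on it.

**Step 1: bounding $M^*$ in terms of the $V_s$.** Let $a<b\le S$. We split the event $\{N_i\ge4^b\}$ according to the last block in $[a,b)$ that contains a low index.

Suppose first that there is no such block. Condition on $\mathcal F^i_{4^a}$ on the event $\{N_i\ge4^a\}$. By Lemma 4.1(a) and (4.2), these cases contribute at most $C2^{-\nu(b-a)}M_a$ to $A_b$.

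Suppose next that the last such block is $s$, so that $\mathcal V_{i,s}$ occurs. The first low index $\tau$ in block $s$ is a stopping time, and $\mathcal V_{i,s}=\{\tau<N_i\}\in\mathcal F^i_\tau$. On this event $W_i(\tau)<0$, so $\mathbb E_{i,0}[u_{i,s+1}^+\mid\mathcal F^i_\tau]\le1$. By Lemma 4.1(a), the conditional probability that blocks $s+1,\dots,b-1$ contain no low index is at most $C2^{-\nu(b-s)}$. This bound is trivial if $s=b-1$.

It follows that
$$2^{\nu b}A_b\le C\,\Sigma,\qquad\Sigma:=2^{\nu a}M_a+\sum_{s=a}^{S-1}2^{\nu s}V_s,$$
and this also holds for $b=a$. Summing the tail probabilities of $N_i$ gives $4^bM_b\le4^aM_a+\sum_{r=a}^{b-1}4^{r+1}A_r$. Since $\nu\le1$, a geometric sum yields
$$M^*\le C\,\Sigma.\tag{B.6}$$

**Step 2: bounding $V_s$.** Put $\epsilon=4^{-h_s}$. If $l$ is a low index in block $s$, then for every $r\ge s-h_s$,
$$U_i(l)<-2^{-\lambda(S-s)}2^{-s-1}\le-2^{-h_s-s}\le-\epsilon2^{-r}.$$
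On $\mathcal V_{i,s}$ we have $N_i>4^s$, and at least one of the following occurs.

- Some block $r\in[s',s)$ is high. Then $E_i(r,0,\epsilon)$ occurs, by the last display.
- Some block $r\in[s',s)$ is a drop. Then $E_i(r,-(z+5)2^{-r},\epsilon)$ occurs, with $j=4^r$ and $l=2\cdot4^r$.
- All blocks in $[s',s)$ are quiet.

By Lemma 4.3 and the monotonicity of $M_r$, the first two cases contribute at most
$$C4^{\kappa h_s}2^{\beta s}+8h_s16^{-h_s}M_{s'}$$
to $V_s$. For the third case, condition on $\mathcal F^i_{4^{s'}}$ on the event $\{N_i\ge4^{s'}\}$. Lemma 4.4 and (4.2) bound its contribution by $C2^{-(\nu+\theta)(s-s')}M_{s'}$. Since $h_s16^{-h_s}\le4^{-h_s}\le2^{-(\nu+\theta)(s-s')}$, we conclude that
$$2^{\nu s}V_s\le C2^{-\theta(s-s')}\,2^{\nu s'}M_{s'}+C4^{\kappa h_s}2^{\gamma s}.\tag{B.7}$$

**Step 3: closing the recursion.** Either $s'=a$ or $s-s'=h_s$. So the first term in (B.7) is at most
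$$C2^{-\theta(s-a)}2^{\nu a}M_a+C2^{-\theta h_s}M^*.$$
By the choice of $h_s$ and $\lambda$,
$$\sum_{s<S}2^{-\theta h_s}\le C2^{-\theta h_0},\qquad4^{\kappa h_s}\le C4^{\kappa h_0}2^{\beta(S-s)/2}.$$
Summing (B.7) over $s$ and using (B.6), we get
$$M^*\le C\big(2^{\nu a}M_a+2^{-\theta h_0}M^*+4^{\kappa h_0}2^{\gamma S}\big).$$
Choose $h_0$ so that $C2^{-\theta h_0}\le1/2$, and absorb the middle term. The proposition follows because $2^{\nu S}M_S\le M^*$. ∎

## Appendix C. Useful Lemmas

We use two standard formulas without comment. For $a,b>0$, a Brownian motion stays above $-a-bt$ forever with probability $1-e^{-2ab}$. A standard Brownian bridge stays above $-a$ with probability $1-e^{-2a^2}$.

**Lemma C.1 (Pitt 1982).** If a Gaussian vector has nonnegative covariances, then any two square-integrable, coordinatewise nondecreasing functions of it have nonnegative covariance.

The event that a Brownian path lies weakly above a continuous curve on an interval is a decreasing limit of finite-dimensional increasing events. The lemma therefore applies to such events and to their finite intersections.

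**Lemma C.2.** Equation (3.1) has a unique solution in $(0,1)$, and $\nu$ is a decreasing bijection from $[0,\infty)$ onto $(0,1]$. For each $z\ge0$ there is a smooth, strictly increasing, concave function $\phi$ with $\phi(-z)=0$, such that $H(t,w)=t^{\nu/2}\phi(w/\sqrt t)$ satisfies $\partial_tH+\frac12\partial_w^2H=0$.

*Proof.* Let $z>0$, and denote the integral in (3.1) by $I(z,\nu)$. Its integrand is negative for $y<2z$ and positive for $y>2z$. Hence $(2z)^\nu I(z,\nu)$ is strictly decreasing in $\nu$. It is continuous, tends to $+\infty$ as $\nu\downarrow0$, and tends to $-\infty$ as $\nu\uparrow1$. So it has exactly one root.

For fixed $\nu\in(0,1)$, the function $I(\cdot,\nu)$ is continuous and strictly decreasing, is positive at $0$, and tends to $-\infty$. This shows that $\nu(\cdot)$ is strictly decreasing and takes every value in $(0,1)$.

For $z=0$, take $H(t,w)=w$. For $z>0$, take
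$$H(t,w)=\int_0^\infty\big(1-e^{-yw-ty^2/2}\big)y^{-\nu-1}dy,\qquad\phi=H(1,\cdot).$$
The scaling relation follows by a change of variables, and $\phi(-z)=0$ is (3.1). The remaining properties follow by differentiating under the integral. ∎

**Lemma C.3.** With constants depending only on the prior, $\mathbb E[\min_ix_i]\le Ck^{-1/\beta}$. Moreover, for $q\in[0,1]$ and $\delta\in(0,1)$,
$$\mathbb E\big[x_1^{q-1}\mathbf 1(x_1>\delta)\big]\le C\sum_{s\ge0:\ 2^{-s}>\delta}2^{(1-\beta-q)s}.$$

*Proof.* For the first bound, integrate $\mathbb P[\min_ix_i>y]\le e^{-c_0ky^\beta}$. For the second, split $(\delta,1]$ along the intervals $(2^{-s-1},2^{-s}]$ and use Assumption 2.1. ∎

## Appendix D. Proof of Theorem 5.1

Write $\ell=\log T$ and take $T$ large. In this appendix, constants do not depend on $z$.

### D.1 Lower Bound

Let $\alpha<1$, and fix $\alpha'$ with $\max(\alpha,1-\alpha)<\alpha'<1$. Put
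$$S=\Big\lfloor\frac{\log_2T}{2\beta+4}\Big\rfloor,\qquad d=\lceil\log_2\ell\rceil,\qquad w=\Big\lceil\frac1{\mathbb P[\mathcal N(0,1)\ge z+3]}\Big\rceil=\ell^{\alpha+o(1)},\qquad\epsilon=e^{-\ell^{\alpha'}}.$$
Under $\mathbb P_{i,0}$ we can write
$$u_{i,jd}=2^{-d}u_{i,(j-1)d}+\sqrt{1-4^{-d}}\;\xi_j,$$
where the $\xi_j$ are independent standard normal variables. Except with probability $2Se^{-\ell^2/2}$, we have $|u_{i,s}|\le\ell\le2^d$ for all $s<S$. In that case, for $jd<S$, the inequality $\xi_j\ge z+3$ implies $u_{i,jd}>z+1$, and $\xi_j\le-z-3$ implies $u_{i,jd}<-z-1$.

Divide the indices $j\ge1$ with $jd<S$ into consecutive groups of size $2w$. There are $\ell^{1-\alpha+o(1)}$ complete groups. Call a group successful if some $\xi_j\ge z+3$ in its first half and some $\xi_j\le-z-3$ in its second half. The groups are successful independently, each with probability at least $(1-e^{-1})^2>1/3$.

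Thus, outside an exceptional event of probability $\exp(-\ell^{1-\alpha+o(1)})$, there are $r<s<S$ with $s-r\le2wd$ such that
$$L_i(4^r)\ge0,\qquad U_i(4^s)<-2^{-s}\le-\epsilon2^{-r}.$$
If also $N_i\ge4^S$, then $E_i(r,0,\epsilon)$ occurs.

The exceptional event depends only on the rewards of arm $i$, so it is independent of $\{N_i\ge1\}\in\mathcal F^i_0$. Also, $(1+2z)^{z^2/2}\epsilon^{-\kappa}=T^{o(1)}$, because $z^2=O(\log\ell)$ and $\alpha'<1$. Summing Lemma 4.3 over $r<S$ and using $\alpha'>1-\alpha$, we obtain
$$M_{2S}\le A_S+4^{-S}M_0\le M_0\exp\big(-\ell^{1-\alpha+o(1)}\big)+2^{\beta S}T^{o(1)}.\tag{D.1}$$

Let $\delta=2\tilde R/T$. If $\delta>T^{-1/(\beta+2)}$, then $\tilde R$ already exceeds the claimed bound. Otherwise $4^{2S}\le\min(T,\delta^{-2})$, and Lemma 4.2(a) gives $M_{2S}\ge c\delta^{-\beta}$. The last term of (D.1) is at most $\delta^{-\beta/2}T^{o(1)}=o(\delta^{-\beta})$. Hence, by Lemma 4.2(b),
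$$T\delta\ge cM_0\ge\delta^{-\beta}\exp\big(\ell^{1-\alpha+o(1)}\big).$$
Solving for $\delta$ gives $\tilde R\ge T^{\beta/(\beta+1)}\exp(\ell^{1-\alpha+o(1)})$. Finally, $\tilde R-\mathrm{BR}_{T,k}\le CTk^{-1/\beta}\le CT^{\beta/(\beta+1)}$, which is negligible in comparison.

### D.2 Upper Bound

Let $\alpha>0$ and $\chi=1+z^{-2}$. By the reflection principle, the event $\{\min_{t\le\chi^{j+1}}B_t\ge-z\chi^{j/2}\}$ has probability at least
$$1-e^{-z^2/(2\chi)}\ge1-\sqrt e\,\ell^{-\alpha}.$$
It implies that $B_t\ge-z\sqrt t$ on $[\chi^j,\chi^{j+1}]$. At most $1+2z^2\ell$ such intervals cover $[1,T]$, so Lemma C.1 gives
$$q_T:=\mathbb P\big[B_t\ge-z\sqrt t\text{ on }[1,T]\big]\ge\exp\big(-Cz^2\ell^{1-\alpha}\big).$$

Run SS-IE with $m=\lceil T^{\beta/(\beta+1)}\rceil$, and put $\delta=(\ell/(c_0mq_T))^{1/\beta}<1$. Each chosen arm satisfies $U_i(n)\ge-\delta$ for all $n\le T$ with probability at least $c_0\delta^\beta q_T=\ell/m$. With probability at least $1-1/T$, some arm does so, and then (A.1) holds.

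For $l\ge4z^2/\omega^2$, the Gaussian tail bound gives $\mathbb P[\sigma_\omega>l]\le e^{-\omega^2l/8}$. Hence $\mathbb E\sigma_\omega\le C(1+z^2)\omega^{-2}$ for $\omega\le1$. Using Lemma C.3 with $q=0$ and $\beta\ge1$,
$$\mathrm{BR}_{T,k}\le1+2\delta T+Cm(1+z^2)\log(e/\delta)\le CT^{\beta/(\beta+1)}\Big[(\ell/q_T)^{1/\beta}+z^2\ell\Big].$$
If $\alpha<1$, the bracket is at most $\exp(\ell^{1-\alpha+o(1)})$, which completes the proof of (a). If $\alpha>1$, then $q_T\to1$ and the bracket is $O(\ell\log\ell)$, which proves (b). ∎
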